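# Assortment Optimization and Pricing with Repeated Exposures and Patience Costs under Arbitrary Independent Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-stage assortment optimization and pricing for an impatient consumer. We start from the cascade model of Tang and Yuan (2020), which has stage capacities, repeated exposures and product-dependent patience costs. We replace its Gumbel utilities by *arbitrary* independent utilities and let the seller choose each price from a ladder. We give a polynomial-time approximation scheme whenever any one of three quantities is bounded: the number of stages, the number of values of the outside option, or the ratio of the highest price to the lowest. For a polynomial price ratio, the scheme runs in quasi-polynomial time. When all three quantities are unbounded, it is NP-hard to beat the ratio $1-1/\mathrm e$. For Gumbel utilities no bound is needed, which improves the 0.878 guarantee of Gao et al. (2021) for joint pricing and assortment to $1-\epsilon$.

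## 1. Introduction

This paper asks how a retailer should price its products and spread them over a sequence of pages, or *stages*, of limited capacity. A consumer inspects the stages in order. At the first stage containing a product that beats her outside option, she buys her favorite product of that stage. Browsing uses up a random patience budget, and she leaves when it is exhausted.

Tang and Yuan (2020) studied this problem with fixed prices and Gumbel utilities. They obtained a ratio approaching $1/8$, in time exponential in the number of stages. Their analysis rests on a closed form in which earlier stages matter only through their total weight and cost. Other distributions have no such summary. The outside option is drawn only once, so each stage may capture a different slice of the consumers, and the population that remains is described by a whole function. We make three contributions.

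1. We give **an approximation scheme for arbitrary independent utilities**, with prices as decisions (Theorem 1). It runs in polynomial time if the number of stages $m$, the support size $K$ of the outside option, *or* the price ratio $R$ is bounded. For example, if prices lie within a constant factor of one another, then the utility distributions, the number of stages, the capacity and the number of exposures are all unrestricted. The main new tool is a *staggering lemma*, proved by Fourier analysis. It rearranges any long schedule into a bounded number of segments inside which the display order no longer matters.

2. We show that **some bound of this kind is necessary** (Theorem 2). Without one, no ratio better than $1-1/\mathrm e$ is possible unless P = NP. Under Gap-ETH, the exponent of the running time must grow linearly with $m$, and our algorithm matches this rate.

3. For Gumbel utilities we obtain **near-optimal joint pricing and assortment** with no bound on $m$ or $R$ (Corollary 1).

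**Related Works.** Gao et al. (2021) introduced the multinomial logit (MNL) model with impatient customers. They solved its unconstrained assortment problem and gave a 0.878-approximation for joint pricing and assortment. Liu et al. (2020) and Feldman and Segev (2022) gave approximation schemes for a multi-stage MNL model in which the outside option is redrawn at every stage. Kempe and Mahdian (2008), Brubach et al. (2019) and Chen et al. (2020) considered one product per stage with independent acceptance events.

For general independent utilities, the closest work is Bowers et al. (2025). They gave a polynomial-time approximation scheme (PTAS) for assortment optimization and for pricing, in a single stage without a capacity. Our Lemma 4 is a multi-stage form of their *utility alignment* property, and we follow them in guessing quantiles of utility distributions. Lemma 2 extends the truncation lemma of Tang and Yuan, and Lemma 7 uses the knapsack technique of Frieze and Clarke (1984). We know of no earlier approximation scheme for multi-stage assortments under general independent utilities.

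## 2. Cascade Random Utility Model and Problem Formulation

We write $[n]=\{1,\dots,n\}$.

### 2.1. Cascade Random Utility Model

There are $n$ products and $m$ stages. Each product $i$ has a finite ladder of positive prices. A one-entry ladder represents a fixed price. At price $r$, the $k$-th exposure of $i$ has a random utility $U_{i,r,k}$. No relation between the utilities at different prices is required. The outside option has utility $U_0$, which stays the same across stages.

Browsing product $i$ costs an integer $c_i\ge0$, and each stage costs a further integer $c_0\ge0$. The patience budget is $B\ge 0$, and $F(q)=\Pr[B\ge q]$. Once prices are chosen, all utilities and $B$ are independent.

Except in Corollary 1, utilities have explicitly listed finite supports with rational probabilities. The function $F$ is given by an oracle. We write $N$ for the input size, $K$ for the support size of $U_0$, and $R$ for the ratio of the largest price to the smallest.

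Ties are broken by a fixed order on the products and the outside option. By a small perturbation, we may assume that $U_0$ and all exposures have pairwise disjoint supports. Among exposures of one product, the perturbation favors the earlier one, which preserves Assumption 2 below.

#### 2.1.1. Feasible Plans

A *plan* $\mathbf x$ chooses one price for each product and a sequence $S_1,S_2,\dots$ of at most $m$ subsets of $[n]$. Each set has at most $d$ products, and each product appears in at most $w$ sets. Empty stages are useless, so we assume $m\le nw$.

For an exposure $e$ in a plan, let $r_e$, $t(e)$ and $U_e$ be its price, stage and utility, and let $G_e(v)=\Pr[U_e\le v]$. We call $e$ *acceptable* if $U_e>U_0$.

#### 2.1.2. Choice Probabilities

The *choice probability* $p_e(\mathbf x)$ is the probability that no exposure before stage $t(e)$ is acceptable, $e$ is acceptable, and $e$ has the highest utility in its stage.

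#### 2.1.3. Expected Revenue

Let $C_t=\sum_{z\le t}(c_0+\sum_{i\in S_z}c_i)$. The *reachability* of stage $t$ is $F(C_{t-1})$, and the expected revenue is
$$f(\mathbf x)=\sum_e r_e\,F(C_{t(e)-1})\,p_e(\mathbf x).$$

### 2.2. Two Assumptions

**Assumption 1.** $F(q+q')\le F(q)F(q')$ for all $q,q'\ge0$.

**Assumption 2.** $U_{i,r,k}$ first-order stochastically dominates $U_{i,r,k+1}$ for all $i$, $r$ and $k<w$.

The first is the patience assumption of Tang and Yuan. The second is the distribution-free form of their burnout assumption, and it is vacuous when $w=1$.

### 2.3. Problem Formulation

> **P.0** Maximize $f(\mathbf x)$ over all plans $\mathbf x$.

We denote the optimal value by $\mathrm{OPT}$.

## 3. Technical Lemmas

Fix a rational $\epsilon\in(0,1/20]$. The *levels* are $\lambda_h=(1+\epsilon)^{-h}$ for $h=0,\dots,H$, where $H=O(\epsilon^{-1}\log\epsilon^{-1})$ is the least integer with $\lambda_H\le\epsilon^3$. For $a\in[0,1]$, let $\langle a\rangle$ be the largest level not exceeding $a$, or $0$ if there is none. Then $\langle a\rangle\ge(1-\epsilon)a$ whenever $a\ge\epsilon^3$. Let $J$ be the number of distinct prices in the instance.

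### 3.1. Deletion and Truncation

**Lemma 1.** *Delete any set of (product, stage) pairs from a plan, and renumber the exposures of each product. The choice probability of every remaining pair does not decrease.*

*Proof:* Fix a remaining pair $(i,t)$ and condition on $U_0=u$. For $v>u$, let $q(v)$ be the probability, in the old plan, that all exposures before stage $t$ are below $u$ and all other exposures in stage $t$ are below $v$.

If the new plan shows the $k$-th exposure of a product before stage $t$, so did the old plan. If it shows that exposure in stage $t$, the old plan showed it no later. Hence the corresponding probability in the new plan is at least $q(v)$.

The function $\mathbf 1\{v>u\}q(v)$ is nondecreasing in $v$, and the exposure index of $(i,t)$ has not increased. Assumption 2 gives the claim. $\square$

Call a plan *reachable* if each of its stages has reachability at least $\epsilon$. The next lemma is the only place where Assumption 1 is used.

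**Lemma 2.** *Some reachable plan has revenue at least $(1-\epsilon)\mathrm{OPT}$.*

*Proof:* Let $\tau$ be the last stage of an optimal plan with reachability at least $\epsilon$. For each later stage $t$,
$$F(C_{t-1})\le F(C_\tau)F(C_{t-1}-C_\tau)\le\epsilon F(C_{t-1}-C_\tau).$$
By Lemma 1, the stages after $\tau$ therefore earn at most $\epsilon$ times what they would earn as a plan of their own. Removing them loses at most $\epsilon\,\mathrm{OPT}$. $\square$

### 3.2. Coarse Plans

A coarse plan records how often each product appears in each of a few intervals of stages.

**Definition 1.** A *layout* is a sequence of *segments* $\sigma=1,2,\dots$ with positive integer lengths $L_\sigma$ summing to at most $m$, and with weights $\phi_1\ge\phi_2\ge\cdots$ that are levels. Each segment is *plain*, *sparse* or *graded*. Plain segments have length one.

A *coarse plan* $\mathbf y$ on a layout gives each product $i$ a price and integer counts $0\le k_{i\sigma}\le L_\sigma$ with $\sum_\sigma k_{i\sigma}\le w$. For every $\sigma$ it must satisfy
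$$\sum_i k_{i\sigma}\le dL_\sigma,\tag{C1}$$
$$F\Big(\sum_{\tau}\big(c_0L_\tau+\sum_i c_ik_{i\tau}\big)\Big)\ge\phi_\sigma.\tag{C2}$$
The sum in (C2) is over $\tau<\sigma$ if $\sigma$ is plain, and over $\tau\le\sigma$ otherwise.

The exposures of each product are assigned to the segments in order, according to the counts. They are then divided into ordered *groups*. A plain or sparse segment forms one group. A graded segment forms $J$ groups, one for each price, ordered from the **lowest** price to the highest. A group $\gamma$ inherits the weight $\phi_\gamma$ of its segment. The *size* of a layout is its number of groups.

Define
$$A_\gamma(u)=\prod_{e\text{ in groups before }\gamma}G_e(u),\qquad W_\gamma(v)=\prod_{e\in\gamma}G_e(v),$$
$$g(\mathbf y)=\sum_\gamma\sum_{e\in\gamma}\phi_\gamma r_e\,\mathbb E\Big[\mathbf 1\{U_e>U_0\}\,A_\gamma(U_0)\,\frac{W_\gamma(U_e)}{G_e(U_e)}\Big].\tag{1}$$
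For a sparse group we make two changes: the product $A_\gamma$ also includes the exposures of $\gamma$, and the fraction in (1) is omitted. Let $\hat g(\mathbf y)$ be (1) with $A_\gamma,W_\gamma$ replaced by $\langle A_\gamma\rangle,\langle W_\gamma\rangle$.

**Lemma 3.** *Every coarse plan $\mathbf y$ can be converted in polynomial time into a plan with revenue at least $g(\mathbf y)$. In particular, $g(\mathbf y)\le\mathrm{OPT}$.*

*Proof:* We use a wrap-around rule (cf. McNaughton 1959). List the exposures of segment $\sigma$ product by product, and deal them cyclically to its $L_\sigma$ stages. Since $k_{i\sigma}\le L_\sigma$, no stage receives a product twice. By (C1), no stage receives more than $d$ products.

An exposure $e$ in a non-sparse group $\gamma$ *wins* if $\gamma$ is the first group containing an acceptable exposure and $e$ has the highest utility in $\gamma$. An exposure in a sparse group *wins* if it is the only acceptable exposure up to and including that group. At most one exposure wins. The expectation in (1) equals the winning probability in the first case and is at most that probability in the second.

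Suppose $e$ wins in segment $\sigma$. By (C2), with probability at least $\phi_\sigma$ the consumer has enough patience for every stage of $\sigma$. She then buys in $\sigma$. If $\sigma$ is plain or sparse, she buys $e$. If it is graded, she pays at least $r_e$, because no acceptable exposure in $\sigma$ is cheaper. $\square$

**Lemma 4.** *If $\mathbf y$ has no sparse segment, then $\hat g(\mathbf y)\ge g(\mathbf y)-5\epsilon\,\mathrm{OPT}$.*

*Proof:* Condition on $U_0=u$. The *position* of product $j$ is $Y_j=(\gamma,v)$, where $\gamma$ is the first group containing an acceptable exposure of $j$, and $v$ is the highest utility of $j$ in $\gamma$. If there is no such group, put $Y_j=\infty$. Order positions by group and then by decreasing $v$, with $\infty$ last. The positions are independent, and the product with the first finite position wins.

Put $Q_j(s)=\Pr[Y_j\succeq s]$ and $Q_{-i}=\prod_{j\ne i}Q_j$. For $s=(\gamma,v)$ with $v>u$, we have $Q_i(s)Q_{-i}(s)=A_\gamma(u)W_\gamma(v)$. Let $\phi(s)=\phi_\gamma$ and $\phi(\infty)=0$. The conditional contribution of product $i$ to $g(\mathbf y)$ is
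$$r_i\,\mathbb E\big[\phi(Y_i)Q_{-i}(Y_i)\big].\tag{2}$$
If $A_\gamma(u)W_\gamma(v)<\epsilon^3$ at $Y_i$, then $Q_i(Y_i)<\epsilon$ or $Q_{-i}(Y_i)<\epsilon^2$. We bound these two cases.

The positions with $Q_i<\epsilon$ form a final interval of the order, and $Y_i$ lies in it with probability at most $\epsilon$. The function $\phi Q_{-i}$ is nonincreasing. Hence this case carries at most an $\epsilon$ fraction of (2), and at most $\epsilon\,\mathrm{OPT}$ in total.

For the second case, keep each product independently with probability $1/2$. The result is a coarse plan on the same layout. The expected conditional contribution of $i$ becomes
$$\frac{r_i}2\,\mathbb E\Big[\phi(Y_i)\prod_{j\ne i}\frac{1+Q_j(Y_i)}2\Big]\ge\frac{r_i}2\,\mathbb E\Big[\phi(Y_i)\sqrt{Q_{-i}(Y_i)}\Big]\ge\frac{r_i}{2\epsilon}\,\mathbb E\big[\phi(Y_i)Q_{-i}(Y_i)\mathbf 1\{Q_{-i}(Y_i)<\epsilon^2\}\big].$$
Sum over $i$ and average over $u$. The left side is then at most $\mathrm{OPT}$ by Lemma 3, so this case carries at most $2\epsilon\,\mathrm{OPT}$.

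On all other outcomes, both $A_\gamma$ and $W_\gamma$ are at least $\epsilon^3$. Rounding them loses at most $2\epsilon\,\mathrm{OPT}$. $\square$

### 3.3. The Staggering Lemma

A graded segment is valued as if cheap products came first. To make this pessimism harmless, we delay each price class by one more segment than the class above it. Different classes may then pile up in the same segment. The next lemma shows that, for a suitable segment length, the total overflow is small. Put
$$T=(3J)^{8/\epsilon^2}(J+1)/\epsilon.$$

**Lemma 5 (Staggering).** *Consider $M\ge T^2$ consecutive stages of a plan. Their exposures can be assigned to at most $2T$ segments of total length at most $(1+5\epsilon)M$, with $e$ assigned to segment $\sigma(e)$, so that:*

*(a) segment $\sigma$ has at most $dL_\sigma$ exposures, and at most $L_\sigma$ of any one product;*

*(b) if $t(e)\le t(e')$ and $r_e\ge r_{e'}$, then $\sigma(e)\le\sigma(e')$, with strict inequality when $r_e>r_{e'}$.*

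*Proof:* Number the stages $0,\dots,M-1$, and number the prices $1,\dots,J$ from highest to lowest. For $z\in[t,t+1)$, let $\ell_j(z)$ be the number of exposures with the $j$-th price in stage $t$, divided by $d$. Let $\ell_j=0$ outside $[0,M)$. Then $\ell_j\ge0$ and $\sum_j\ell_j\le1$. For real $D\ne0$, define
$$\Delta_D(z)=\sum_{j=1}^J\int_0^1\big[\ell_j(z+(y-j)D)-\ell_j(z+yD)\big]\,dy.$$
This is the change in the average load of a window of length $D$ when class $j$ is delayed by $jD$.

*Step 1: choosing $D$.* The unitary Fourier transform of $\Delta_D$ is $\sum_j\hat\ell_j(\xi)\psi_j(D\xi)$, where
$$\psi_j(a)=\big(\exp(-\mathrm i ja)-1\big)\int_0^1\exp(\mathrm i ya)\,dy,\qquad|\psi_j(a)|\le\min\{J|a|,\,2,\,4/|a|\}.$$
Let $\kappa_{jk}=\int_{\mathbb R}\psi_j(a)\overline{\psi_k(a)}\,da/|a|$. Splitting the integral at $|a|=2/J$ and $|a|=2$ gives
$$|\kappa_{jk}|\le2(2+4\ln J+2)\le8\ln(3J).$$
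The substitution $a=D\xi$ turns $dD/|D|$ into $da/|a|$ for every $\xi\ne0$. By the theorems of Plancherel and Tonelli,
$$\int_{\mathbb R}\|\Delta_D\|_2^2\,\frac{dD}{|D|}=\sum_{j,k}\kappa_{jk}\int\ell_j\ell_k\le8\ln(3J)\int\Big(\sum_j\ell_j\Big)^2\le8\ln(3J)\,M.$$
The first inequality uses $\int\ell_j\ell_k\ge0$.

The interval $[M/T,\ \epsilon M/(J+1)]$ has measure $8\ln(3J)/\epsilon^2$ under $dD/D$. It therefore contains a $D$ with $\|\Delta_D\|_2^2\le\epsilon^2M$. Fix this $D$, and note that $D\ge T\ge(J+1)/\epsilon$.

*Step 2: choosing an offset.* The support of $\Delta_D$ lies in $[-D,M+JD]$, which has length at most $(1+\epsilon)M$. Cauchy–Schwarz gives $\|\Delta_D\|_1\le2\epsilon M$. By averaging, some $\theta\in[0,D)$ satisfies
$$\sum_{\sigma\in\mathbb Z}E_\sigma\le2\epsilon M,\qquad\text{where }E_\sigma=D\,|\Delta_D(\theta+\sigma D)|.$$

*Step 3: the assignment.* Let $I_\sigma=[\theta+\sigma D,\theta+(\sigma+1)D)$. Assign an exposure $e$ with the $j$-th price to the segment $\sigma$ for which $t(e)\in I_{\sigma-j}$. This gives (b).

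The stages meet at most $M/D+2$ consecutive windows. So the number of nonempty segments is at most $M/D+J+1\le(1+\epsilon)M/D\le2T$. We discard the empty ones.

The number of exposures in segment $\sigma$, divided by $d$, is at most
$$\sum_j\Big(\int_{I_{\sigma-j}}\ell_j+1\Big)=\int_{I_\sigma}\sum_j\ell_j+D\Delta_D(\theta+\sigma D)+J\le D+E_\sigma+J.$$
The exposures of any one product in $\sigma$ come from a single window, so there are at most $D+1$ of them. Hence $L_\sigma=\lceil D+E_\sigma+J\rceil$ satisfies (a).

Finally, $L_\sigma\le(1+\epsilon)D+E_\sigma$. The total length is thus at most $(1+\epsilon)^2M+2\epsilon M\le(1+5\epsilon)M$. $\square$

### 3.4. Small Layouts Suffice

**Lemma 6.** *For every reachable plan $\mathbf x$, there is a coarse plan $\mathbf y$ with $\hat g(\mathbf y)\ge f(\mathbf x)-12\epsilon\,\mathrm{OPT}$ on a layout of size at most*
$$P=\min\{m,\ 2(K+1)(H+1),\ (2T^2+1)(H+1)\}.$$

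*Proof:* Give stage $t$ the weight $\langle F(C_{t-1})\rangle$. A *block* is a maximal run of stages of equal weight, so there are at most $H+1$ blocks. The *body* of a block consists of all its stages except the last. We give one construction for each of the three bounds.

*The bound in $m$.* Make every stage a plain segment. The resulting coarse plan $\mathbf y_0$ has $g(\mathbf y_0)\ge(1-\epsilon)f(\mathbf x)$. By Lemma 4, $\hat g(\mathbf y_0)\ge f(\mathbf x)-6\epsilon\,\mathrm{OPT}$.

*The bound in $K$.* Let $A_t(u)=\prod_{t(e)<t}G_e(u)$. Mark stage $t$ if it ends a block, or if $\langle A_t(u)\rangle\ne\langle A_{t+1}(u)\rangle$ for some $u$ in the support of $U_0$. Since $A_t(u)$ is nonincreasing in $t$, at most $(K+1)(H+1)$ stages are marked.

Keep the marked stages plain, and merge each maximal run of unmarked stages into a sparse segment with the weight of its block. Each run is followed by a marked stage of the same block. This gives both (C2) and the size bound.

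If stage $t$ is merged into the sparse group $\gamma$, then $\langle A_\gamma(u)\rangle=\langle A_t(u)\rangle$ on the support of $U_0$. The omitted fraction $\langle W_t(U_e)\rangle/G_e(U_e)$ is at most one. Hence $\hat g(\mathbf y)\ge\hat g(\mathbf y_0)$.

*The bound in $T$.* Call a body *long* if it has at least $2T^2$ stages. From each long body of $M$ stages, delete the $\lceil5\epsilon M\rceil\le6\epsilon M$ stages that contribute least to $g(\mathbf y_0)$. Call the resulting plan $\mathbf x'$, and let $\phi_e$ be the original weight of the block containing $e$. By Lemma 1,
$$\sum_e\phi_er_ep_e(\mathbf x')\ge(1-6\epsilon)g(\mathbf y_0)\ge(1-7\epsilon)f(\mathbf x).\tag{3}$$

Each long body still has at least $T^2$ stages. Replace it by the segments of Lemma 5, and declare them graded. Make every other stage plain. Every segment takes the weight of its block.

A long body now occupies at most $(1+5\epsilon)(1-5\epsilon)M\le M$ stages. So the total length is at most $m$. Moreover, each sum in (C2) is at most the cost incurred in $\mathbf x$ before the last stage of the corresponding block. We thus have a coarse plan $\mathbf y$, with at most $\max\{2T^2,2TJ\}+1=2T^2+1$ groups per block. By Lemma 5(b), the exposures of each product keep their order.

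Fix all utilities, and suppose that a fully patient consumer buys $e$ under $\mathbf x'$. If the stage of $e$ is plain, then $e$ wins in $\mathbf y$. Otherwise the winner $e'$ lies in the same body as $e$, with $t(e)\le t(e')$ and $\sigma(e')\le\sigma(e)$. Lemma 5(b) then forces $r_{e'}\ge r_e$. Therefore $g(\mathbf y)$ is at least the left side of (3), and Lemma 4 completes the proof. $\square$

## 4. Approximate Solution

Let $\mathcal V$ be the union of all utility supports. Given a layout, choose *checkpoints* $a_{\gamma h},b_{\gamma h}\in\mathcal V$ for every group $\gamma$ and every $h=0,\dots,H$. They define step functions
$$\tilde A_\gamma(u)=\max\{\lambda_h:a_{\gamma h}\le u\},\qquad\tilde W_\gamma(v)=\max\{\lambda_h:b_{\gamma h}\le v\},$$
where $\max\emptyset=0$. Let $\tilde g(\mathbf y)$ be (1) with $A_\gamma,W_\gamma$ replaced by $\tilde A_\gamma,\tilde W_\gamma$. These step functions do not depend on $\mathbf y$, so $\tilde g$ is additive over products.

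> **P.1** Maximize $\tilde g(\mathbf y)$ over coarse plans on the given layout, subject to
> $$A_\gamma(a_{\gamma h})\ge\lambda_h,\quad W_\gamma(b_{\gamma h})\ge\lambda_h\quad\text{for all }\gamma,h.\tag{C3}$$

In Section 4.1 we show how to find a coarse plan whose value $g$ is at least $1-3\epsilon$ times the optimum of P.1. We call the resulting algorithm *Layout and Checkpoint Enumeration* (LACE).

**Description of LACE.**

1. Round the revenue of each ladder entry down to the smallest price times a power of $1+\epsilon$. Leave its utilities unchanged.
2. For every layout of size at most $P$ and every choice of checkpoints, solve P.1 by Lemma 7. Convert the result into a plan by Lemma 3.
3. Return the plan with the highest revenue.

**Theorem 1.** *Under Assumptions 1 and 2, LACE is a $(1-17\epsilon)$-approximation to P.0. It runs in time $N^{O(P^2H/\epsilon)}$, where*
$$P\le\min\Big\{m,\ \ O(KH),\ \ \big((2+\ln R)/\epsilon\big)^{O(1/\epsilon^2)}\Big\}.$$
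*Thus P.0 has a PTAS if any one of $m$, $K$ and $R$ is bounded, and a quasi-polynomial-time scheme if $R\le N^{O(1)}$.*

*Under Assumption 2 alone, LACE earns at least $f(\mathbf x)-16\epsilon\,\mathrm{OPT}$ for every reachable plan $\mathbf x$.*

*Proof:* Let $\mathbf x$ be reachable. Step 1 lowers its revenue by at most $\epsilon\,\mathrm{OPT}$ and raises the revenue of no plan. It leaves $J\le1+\log_{1+\epsilon}R$ distinct prices, which gives the bound on $P$.

Apply Lemma 6 to the rounded instance. We obtain a coarse plan $\mathbf y^*$ with $\hat g(\mathbf y^*)\ge f(\mathbf x)-13\epsilon\,\mathrm{OPT}$.

For the functions $A_\gamma$ and $W_\gamma$ of $\mathbf y^*$, take as checkpoints the smallest points of $\mathcal V$ at which they reach each level. These points exist, because both functions equal one at $\max\mathcal V$. With this choice, $\mathbf y^*$ satisfies (C3) and $\tilde g(\mathbf y^*)=\hat g(\mathbf y^*)$.

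LACE tries this layout and these checkpoints. By Lemmas 7 and 3, it earns at least
$$(1-3\epsilon)\hat g(\mathbf y^*)\ge f(\mathbf x)-16\epsilon\,\mathrm{OPT}.$$
Under Assumption 1, Lemma 2 now gives the ratio $1-17\epsilon$.

There are $N^{O(PH)}$ choices of layout and checkpoints, and $f$ can be evaluated in polynomial time. Lemma 7 gives the running time. $\square$

*Remark 1.* For arbitrary $F$, a quasi-polynomial-time scheme remains in all the cases above. By Lemma 1, $r_ep_e\le\mathrm{OPT}$ for every exposure. Hence the stages with reachability below $\epsilon/(nw)$ earn at most $\epsilon\,\mathrm{OPT}$ in total. Use this in place of Lemma 2, and extend the levels until $\lambda_H\le\epsilon^3/(nw)$.

We next specialize to Gumbel utilities. Here $U_0$ is standard Gumbel, and $U_e$ is Gumbel with scale one and location $\ln\beta_e$, where the weight $\beta_e$ is given.

The joint pricing and assortment problem of Gao et al. (2021) has $d=n$, $w=1$, $c_0=1$, zero product costs and arbitrary $F$. In it, product $i$ may take any price $r\ge0$ and then has weight $a_i\exp(-br)$, for given $a_i,b>0$.

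**Corollary 1.** *With Gumbel utilities and Assumptions 1 and 2, P.0 has a PTAS with no restriction on $m$ or $R$. The joint pricing and assortment problem of Gao et al. also has a PTAS.*

*Proof:* Lemmas 1 and 2 do not use finite supports. So there is a reachable plan $\mathbf x$ with $f(\mathbf x)\ge(1-O(\epsilon))\mathrm{OPT}$.

The variables $X_e=\exp(-U_e)$ and $X_0=\exp(-U_0)$ are exponential, with rates $\beta_e$ and $\beta_0=1$. Let $V_t$ be the total weight in stages $1,\dots,t$. By memorylessness,
$$p_e=\frac{\beta_e\beta_0}{(\beta_0+V_{t(e)-1})(\beta_0+V_{t(e)})}.\tag{4}$$

Let $\mathcal E$ be the set of exposures in $\mathbf x$ priced above $2\,\mathrm{OPT}/\epsilon$, and let $V$ be their total weight. Showing only $\mathcal E$ makes a sale with probability at least $\epsilon V/(1+V)$, which forces $V\le1$. By (4), this plan earns at least $(\epsilon/4)\sum_{\mathcal E}r_e\beta_e$. Hence
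$$\sum_{e\in\mathcal E}r_e\beta_e\le4\,\mathrm{OPT}/\epsilon.\tag{5}$$

We discretize in three steps, each of which preserves Assumption 2.

First, round every $X$ down to a power of $1+\epsilon$. The event defining $p_e$ after rounding lies between the two unrounded events obtained by scaling $X_e$ by $(1+\epsilon)^{\pm2}$ and $X_0$ by $(1+\epsilon)^{\pm1}$. By (4), every choice probability changes by a factor $1\pm O(\epsilon)$.

Second, replace $X_0$ by zero when its original value is outside $[\epsilon^2,\epsilon^{-2}]$, so that nothing is bought. No plan gains from this. Given the original value $X_0=z$, an exposure is acceptable after the first step with probability at most $2z\beta_e$. By (5), the conditional revenue of $\mathbf x$ is at most $(2+8z)\mathrm{OPT}/\epsilon$. Integrating against $\exp(-z)$ outside the interval shows that $\mathbf x$ loses $O(\epsilon)\mathrm{OPT}$. Now $K=O(H)$.

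Third, clip each $X_e$ to $[\tau,1/\tau]$ and round its distribution function down to multiples of $\tau$. We have $\mathrm{OPT}\ge r_e\beta_e/(1+\beta_e)$ for every first exposure. So a $\tau$ with polynomially many bits changes the revenue of every plan by at most $\epsilon\,\mathrm{OPT}$.

The last statement of Theorem 1, applied to the discretized instance, proves the first claim.

For the problem of Gao et al., it remains to supply finite ladders and a near-optimal reachable plan. Round the prices of an optimal plan up to multiples of $\epsilon/b$. By (4), this retains a fraction $\exp(-\epsilon)$ of the revenue.

Offering $i$ alone at price $1/b$ shows that $\mathrm{OPT}\ge a_i/(b(3+a_i))$. At price $r$, product $i$ earns at most $ra_i\exp(-br)\le(a_i/b)\exp(-br/2)$. By Lemma 1, deleting the products with $r=0$ or $br>2\ln(n(3+a_i)/\epsilon)$ loses at most $\epsilon\,\mathrm{OPT}$. This leaves ladders of polynomial size.

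Finally, we use a threshold argument familiar from prophet inequalities. Let $\theta$ solve $\theta=\sum_e(r_e-\theta)^+\beta_e$, where the sum is over this plan. A single stage containing its products priced above $\theta$ earns exactly $\theta$. Since $\sum_ep_e\le1$ and $p_e\le\beta_e$, we get $\sum_er_ep_e\le2\theta\le2\,\mathrm{OPT}$. Removing the stages with reachability below $\epsilon$ thus loses at most $2\epsilon\,\mathrm{OPT}$. $\square$

### 4.1. A Linear Programming based Solution to P.1

**Lemma 7.** *Suppose P.1 is feasible on a layout of size at most $P$ and has optimal value $Z$. In time $N^{O(P^2H/\epsilon)}$ one can find a coarse plan $\mathbf y$ with $g(\mathbf y)\ge(1-3\epsilon)Z$.*

*Proof:* A *column* for product $i$ consists of a ladder entry and counts $k_{i\sigma}\le L_\sigma$ with $\sum_\sigma k_{i\sigma}\le w$. Each product has at most $N(w+1)^P$ columns, including an empty one. A column determines the group of each exposure of $i$, and hence its nonnegative contribution to $\tilde g$. We call this contribution its *profit*.

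All constraints that link different products are linear packing constraints:

- (C1) already has this form.
- (C2) is an upper bound on a total cost, because $F$ is nonincreasing. The bound is found by binary search.
- Each constraint in (C3) has the form $\sum_e-\ln G_e(a)\le-\ln\lambda_h$. We discard columns with an infinite coefficient.

There are $q\le2P(H+2)$ such constraints.

To obtain rational data, round each $-\ln G_e(a)$ down to a nonnegative rational within $\epsilon/(2nw)$, and round each $-\ln\lambda_h$ up by at most $\epsilon/2$. Feasible solutions stay feasible. By monotonicity, every solution of the rounded system has $A_\gamma\ge\exp(-\epsilon)\tilde A_\gamma$ and $W_\gamma\ge\exp(-\epsilon)\tilde W_\gamma$ everywhere. It therefore has $g\ge(1-2\epsilon)\tilde g$.

Let $s=\lceil q/\epsilon\rceil$. If $n\le s$, enumerate all solutions. Otherwise, guess the $s$ most profitable columns of an optimal solution, and let $\pi\le Z/s$ be the smallest of their profits. For the other $n-s$ products, allow only columns of profit at most $\pi$. Solve the linear relaxation in which each of these products takes a convex combination of columns. For the correct guess, its value together with the guessed profits is at least $Z$.

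A basic optimal solution has at most $n-s+q$ positive variables. So at most $q$ products use more than one column. Give those products the empty column. This preserves every packing constraint and loses at most $q\pi\le\epsilon Z$.

The best solution over all guesses thus has $g\ge(1-2\epsilon)(1-\epsilon)Z$. There are at most $(nN(w+1)^P)^s$ guesses, which gives the running time. $\square$

*Remark 2.* The first construction in Lemma 6 uses only plain segments, for which a product has at most $N2^m$ columns. Restricted to these layouts, LACE keeps its guarantee and runs in time $2^{O(m^2H/\epsilon)}N^{O(mH/\epsilon)}$.

## 5. Hardness of Approximation

In Max $k$-Coverage, one must choose $k$ of the given sets $Z_1,\dots,Z_s\subseteq[n]$ to maximize the size of their union. For every constant $\eta>0$, a $(1-1/\mathrm e+\eta)$-approximation is NP-hard (Feige 1998). Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), it cannot be obtained in time $\Phi(k)N^{o(k)}$ for any function $\Phi$ (Manurangsi 2020).

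**Theorem 2.** *For every constant $\eta>0$, it is NP-hard to approximate P.0 within $1-1/\mathrm e+\eta$. Under Gap-ETH, this ratio cannot be achieved in time $\Phi(m)N^{o(m)}$ for any function $\Phi$. Both statements hold even if $w=1$, $d=n$, patience is unlimited, and each utility is an i.i.d. two-point valuation minus the price.*

*Proof:* Take an instance of Max $k$-Coverage in which every element lies in some set, and let $z^*\ge1$ be its optimum. Choose a rational $\delta\in(0,\eta/4]$, and put $\pi=\delta/n$ and $\Gamma=\lceil s/(\delta\pi)\rceil\ge2$.

There are $m=k$ stages and one product for each element $i$, with ladder $\{\Gamma^j:i\in Z_j\}$. Its valuation is $1/2$ with probability $\pi$ and $-1/2$ otherwise. The consumer has *type* $j\in[s]$ with probability $\alpha\Gamma^{-j}$, where $\alpha$ is a normalizing constant. Type $j$ has $U_0=-\Gamma^j$.

Distinct prices differ by at least two, so a cheaper product always has higher utility. Type $j$ rejects every price above $\Gamma^j$. She accepts each product priced at $\Gamma^j$ independently with probability $\pi$.

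Take an optimal cover and assign each covered element to one chosen set containing it. Give each chosen set $Z_j$ a stage containing its $n_j$ assigned products at price $\Gamma^j$. Order these stages by decreasing price. Type $j$ then pays $\Gamma^j$ with probability $1-(1-\pi)^{n_j}\ge(1-\delta)\pi n_j$. Hence
$$\mathrm{OPT}\ge(1-\delta)\alpha\pi z^*.$$

Conversely, take any plan $\mathbf x$. Call $j$ *active* if $\Gamma^j$ is the lowest price in some stage. There are at most $k$ active indices. Let $z$ be the number of elements covered by their sets.

If $j$ is inactive, type $j$ never pays $\Gamma^j$. If $j$ is active, she pays it with probability at most $\pi$ times the number of products given that price. Each product has only one price, so these sales earn at most $\alpha\pi z$. Every other sale to type $j$ is at a price of at most $\Gamma^{j-1}$, and such sales earn at most $\alpha s/\Gamma\le\alpha\pi\delta$ in total. Thus
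$$f(\mathbf x)\le\alpha\pi(z+\delta).$$

A $(1-1/\mathrm e+\eta)$-approximate plan therefore gives $z\ge(1-1/\mathrm e+\eta-2\delta)z^*\ge(1-1/\mathrm e+\eta/2)z^*$. The reduction takes polynomial time and has $m=k$, so both claims follow. $\square$

## 6. Conclusion

Multi-stage assortment and pricing can be solved to any fixed accuracy under arbitrary independent utilities, provided that the number of stages, the support of the outside option, or the price ratio is bounded. Without any such bound there is no approximation scheme unless P = NP. The exponents in our running times are large, and making the algorithm practical would require further ideas.

Our hardness proof uses the choice of prices. We do not know whether the problem with fixed prices has a PTAS when all three quantities are unbounded.
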